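# Convex constrained symmetric monotone equations: acceleration under a pointwise scalar approximation of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many derivative-free methods for monotone equations replace the Jacobian by a varying multiple of the identity. The accuracy of this replacement is measured by the pointwise condition number $K$, which can be far smaller than the global condition number $\kappa$. Classical methods need about $\min\{K,\sqrt\kappa\}$ evaluations per digit of accuracy. We show that acceleration is possible in terms of $K$ itself for continuously differentiable, Lipschitz, strongly monotone equations with a symmetric Jacobian. Up to powers of $\ln(2\kappa)$, a matrix-free method needs $\sqrt K$ iterations per digit, where one iteration evaluates the mapping at several points of one line. This is optimal among deterministic methods that use one line per iteration, up to the logarithmic factors. Counted individually, the evaluations number $K^{3/4}$ for the deterministic method and $K^{3/5}$ in expectation for a randomized variant, again up to such factors. No bound depends on the dimension. The main idea is that averaging along a single line controls the Jacobian in all directions.

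*Keywords:* Acceleration parameter; Jacobian matrix; Pointwise condition number; Derivative free; Evaluation complexity

## 1. Introduction

We study the constrained system

$$F(a)=0,\qquad a\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and contains a zero of $F$. The mapping $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with a symmetric Jacobian satisfying

$$cI\preceq F'(a)\preceq LI\qquad\forall a\in\mathbb R^n, \tag{2}$$

where $c>0$. We write $\|\cdot\|$ for the Euclidean norm, $F_k=F(a_k)$ and $\kappa=L/c$. Symmetric systems arise as stationarity conditions in data fitting and in discretized variational problems; see [14].

For large $n$ one prefers methods that use only values of $F$ and store a few vectors. Two devices are commonly used to speed them up. The first is the approximation

$$F'(a_k)\approx\gamma_kI, \tag{3}$$

in which a spectral or acceleration parameter $\gamma_k$ follows the local scale of the Jacobian [3,18]. The second is memory of earlier directions, as in conjugate gradient (CG) and momentum methods [9,17], which replaces a condition number by its square root. Halilu et al. [8] derived a CG parameter from (3) and combined it with the projection step of Solodov and Svaiter [20]. Their construction raises the question addressed here: can one method provably obtain the benefits of both devices?

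The natural hypothesis behind (3) is that for every $a$ there is a $\gamma(a)>0$ with $\|F'(a)-\gamma(a)I\|\le\frac{K-1}{K+1}\gamma(a)$. Equivalently,

$$\lambda_{\max}(F'(a))\le K\lambda_{\min}(F'(a))\qquad\forall a\in\mathbb R^n. \tag{4}$$

We call $K$ the *pointwise condition number*. One may always take $K\le\kappa$. No bound is placed on how quickly the scale or the eigenvectors of $F'(a)$ vary.

Mappings of this kind have been studied in quasiconformal analysis by Kovalev and Maldonado [12] and Kovalev [11]. They satisfy an angle condition, under which Goffin's normalized steps [7] converge at a rate governed by $K$. Nesterov's method [17] converges at a rate governed by $\sqrt\kappa$. Its analysis compares upper and lower curvature at different points, and (4) gives no such comparison. Work on generalized smoothness [15,19,21] bounds the local scale by a function of $\|F(a)\|$, which is a different hypothesis. To our knowledge, no dimension-free bound of smaller order than $\min\{K,\sqrt\kappa\}$ was available under (2) and (4).

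We obtain such bounds by averaging $F$ along one line with a Laplace density. Integration by parts bounds the averaged curvature along that line, and (4) transfers the bound to every direction. The method finds a suitable line by itself.

**Table 1.** Bounds under (2) and (4) for reaching $\|F(a)\|\le\epsilon$. Absolute constants and the common factor $\log_2(\kappa\|F_0\|/\epsilon)$ are omitted, and $\ell$ is of order $\ln(2\kappa)$.

| Method | Iterations | Evaluations of $F$ |
|---|---|---|
| Normalized residual steps [7] | $K$ | $K$ |
| Nesterov [17] | $\sqrt\kappa$ | $\sqrt\kappa$ |
| This article, deterministic | $\ell^8\sqrt K$ | $\ell^{15}K^{3/4}$ |
| This article, randomized (expected) | $\ell^{11}K^{3/5}$ | $\ell^{12}K^{3/5}$ |

For example, if $\kappa=K^s$ with a fixed $s\ge2$, the exponent of $K$ falls from $1$ to $1/2$ for iterations and to $3/5$ for evaluations. We do not determine the optimal exponent for individual evaluations.

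Several tools are borrowed. Smoothing by averaging is classical; see [6], where the average is over all directions and the bounds depend on the dimension. We also use Nesterov's recurrence [17] with inexact gradients [5], the snapshot technique of [1,10], and repeated regularization [2,13].

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 treats optimality and an application, and Section 5 concludes.

## 2. Preliminaries and algorithm

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. It satisfies

$$\|P_\Omega(a)-b\|\le\|a-b\|\qquad\forall b\in\Omega. \tag{5}$$

Fix a sufficiently large absolute constant $C_0$ and put

$$\ell=\lceil C_0\ln(2\kappa)\rceil,\quad \eta=\frac1{256\ell^2},\quad \alpha=\frac{\eta}{200},\quad \sigma=\frac{\alpha}{2\ell},\quad \omega=\frac{\sqrt K}{\sigma}. \tag{6}$$

The method solves a sequence of rescaled subproblems. Call a $C^2$ function $h$ *admissible* if $\frac18I\preceq\nabla^2h\preceq4\kappa I$ and every Hessian of $h$ has condition number at most $K$. For a unit vector $u$, define

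$$\psi(t)=\frac{e^{-|t|/\sigma}}{2\sigma},\qquad h_\sigma(x)=\int_{\mathbb R}h(x+tu)\psi(t)\,dt,\qquad H=h_\sigma-\min h. \tag{7}$$

Jensen's inequality gives $h\le h_\sigma$, so $H\ge0$. We estimate $\nabla h_\sigma$ in two ways, one deterministic (D) and one randomized (R). Their parameters are

$$\begin{aligned}
\text{D:}\quad&m=\lceil\ell^6K^{1/4}\rceil,&&\theta=(\ell^2\omega)^{-1},&&\beta=0,\\
\text{R:}\quad&m=\lceil\ell^5K^{1/5}\rceil,&&\theta=(\ell^2\omega\sqrt m)^{-1},&&\beta=1/(2m).
\end{aligned} \tag{8}$$

Let $\tau=\sigma/m$ and $I_i=[i\tau,(i+1)\tau]$ for $i\in\mathbb Z$. Let $\pi_i$ and $t_i$ be the mass and the barycenter of $I_i$ under $\psi$. The intervals with $i\in\mathcal C=\{-\ell m,\dots,\ell m-1\}$ cover $[-\ell\sigma,\ell\sigma]$. The two remaining tails each have mass $e^{-\ell}/2$, and their barycenters are $\pm(\ell+1)\sigma$. Set

$$S(x)=\sum_{i\in\mathcal C}\pi_i\nabla h(x+t_iu),\qquad T(x)=\frac{e^{-\ell}}2\sum_{\pm}\nabla h\big(x\pm(\ell+1)\sigma u\big).$$

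Variant D uses

$$v=S(x)+T(x). \tag{9}$$

Variant R keeps a reference point $w$. Whenever $w$ changes, it computes $S(w)$ and the scalars

$$\nu_j(w)=u^T\big[\nabla h(w+(j+1)\tau u)-\nabla h(w+j\tau u)\big],\qquad \gamma_i=\max_{1\le k\le m}\frac1{k\tau}\sum_{|j-i|\le k}\nu_j(w),$$

for $i\in\mathcal C$. This takes $O(\ell m)$ evaluations. The numbers $\gamma_i>0$ act as local acceleration parameters along the line. They define the probabilities

$$p_i=\frac{\pi_i\gamma_i}{2W}+\frac1{4\ell m},\qquad W=\sum_{i\in\mathcal C}\pi_i\gamma_i. \tag{10}$$

At a point $x$, variant R draws $i\in\mathcal C$ with probability $p_i$, draws $t$ from $\psi$ conditioned on $I_i$, and uses

$$v=S(w)+T(x)+\frac{\pi_i}{p_i}\big[\nabla h(x+tu)-\nabla h(w+t_iu)\big]. \tag{11}$$

This requires four new evaluations.

**Algorithm 1: Inner iteration**

*Input:* $\nabla h$, a unit vector $u$ and a point $y_0$. Set $z_0=w_0=y_0$ and $N=\lceil2\ell/\theta\rceil$. For $k=0,\dots,N-1$, perform Steps 1–4.

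- *Step 1:* Set $\hat y_k=(1-\beta)y_k+\beta w_k$ and $x_k=(\hat y_k+\theta z_k)/(1+\theta)$.
- *Step 2:* Compute $v_k$ at $x_k$ by (9), or by (11) with $w=w_k$.
- *Step 3:* Set $y_{k+1}=x_k-16\theta^2v_k$ and $z_{k+1}=(1-\theta)z_k+\theta x_k-8\theta v_k$.
- *Step 4:* In variant R, set $w_{k+1}=y_k$ with probability $q=(1-\theta)\beta+\theta/2$, independently of the other draws. In all other cases set $w_{k+1}=w_k$.

*Output:* $y_N$.

Averaging is useful when the line contains a long segment with small residuals at both ends. The outer method starts from a short such segment and keeps doubling its length until the residual is halved.

**Algorithm 2: Line-averaged method (LAM)**

*Input:* $a_0$, $c$, $L$, $K$ and $\epsilon>0$. Set $k=0$.

- *Step 1:* Let $G=\|F_k\|$. If $G\le\epsilon/\kappa$, return $P_\Omega(a_k)$. Otherwise set $b=a_k-F_k/L$.
- *Step 2:* If $\|F(b)\|\le G/2$, set $a_{k+1}=b$, increase $k$ by one and go to Step 1.
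- *Step 3:* Set $r=\|b-a_k\|$, $u=(b-a_k)/r$, $\xi_0=0$ and
$$\Phi(x)=F(a_k+rx)/G,\qquad\Psi_0(x)=\Phi(x)+x/8.$$
- *Step 4:* For $j=0,\dots,\ell-1$, run Algorithm 1 with $\nabla h(x)=\Psi_j(2^{-j}x)$ and $y_0=(2^j-\alpha)\xi_j+\alpha u/2$, and set
$$\xi_{j+1}=2^{-j}y_N,\qquad\Psi_{j+1}(x)=\Psi_j(x)+2^{j-3}(x-\xi_{j+1}).$$
- *Step 5:* If $\|\Psi_0(\xi_\ell)\|\le1/4$, set $b=a_k+r\xi_\ell$ and go to Step 2. Otherwise go to Step 3.

Each $\Psi_j-\Phi$ is a multiple of $x$ plus one vector. Hence one evaluation of $\nabla h$ costs one evaluation of $F$, and the method stores $O(1)$ vectors and $O(\ell m)$ scalars. It uses neither Jacobians nor values of a potential.

## 3. Convergence analysis

**Assumption 3.1.**

- (A1) $F$ is continuously differentiable on $\mathbb R^n$, and $F'(a)$ is symmetric for all $a$.
- (A2) Condition (2) holds, and the unique zero $a^*$ of $F$ lies in $\Omega$.
- (A3) Condition (4) holds with $1\le K\le\kappa$.

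**Remark 3.2.**

(a) Sums and averages of positive definite matrices with condition number at most $K$ again have condition number at most $K$. This holds because $\lambda_{\max}$ is subadditive and $\lambda_{\min}$ is superadditive.

(b) Such a matrix $A$ satisfies $\|Ad\|^2\le\lambda_{\max}\,d^TAd$ and $\|d\|^2\le d^TAd/\lambda_{\min}$. Applying this to the Hessian of an admissible $h$, averaged over a segment, gives

$$\|\nabla h(x)-\nabla h(y)\|\,\|x-y\|\le\sqrt K\,(x-y)^T(\nabla h(x)-\nabla h(y)). \tag{12}$$

(c) We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$ independent of $C_0$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. A spare factor $1/\ell$ absorbs any such constant once $C_0$ is large. We have $\omega\asymp\ell^3\sqrt K$ and $\ln m\lesssim\ell$.

(d) Put $\zeta=4\kappa e^{-\ell}$. Since $\zeta\le e^{-\ell/2}/\kappa$ and $\theta\gtrsim\ell^{-8}/\kappa$, we have $\zeta\lesssim\theta\ell^{-6}$.

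In Lemmas 3.3–3.6, $h$ is admissible and $u$ is any unit vector. We use the Bregman distance

$$D(p,p')=h(p)-h(p')-\nabla h(p')^T(p-p'),$$

and write $D_\sigma$ for that of $h_\sigma$. The first lemma contains the main idea.

**Lemma 3.3.** *For all $x,d\in\mathbb R^n$ and $t\in\mathbb R$,*

$$\sigma^2u^T\nabla^2h_\sigma(x)u\le H(x),\qquad\|\nabla^2h_\sigma(x)\|\le\omega^2H(x), \tag{13}$$

$$H(x+d)\le e^{\omega\|d\|}H(x),\qquad\|\nabla h(x+tu)\|\le\omega e^{1+|t|/\sigma}H(x). \tag{14}$$

**Proof.** Let $\varphi(t)=h(x+tu)$, whose second derivative is bounded. Integrating by parts twice on each half-line gives

$$\sigma^2\int\varphi''\psi=\int\varphi\psi-\varphi(0)=h_\sigma(x)-h(x)\le H(x).$$

This is the first part of (13). Remark 3.2(a) gives $\|\nabla^2h_\sigma(x)\|\le Ku^T\nabla^2h_\sigma(x)u$, and the second part follows.

Let $\chi$ be the restriction of $H$ to a line, parametrized by arc length. It is nonnegative and strongly convex, and $\chi''\le\omega^2\chi$. Multiplying by $2\chi'$ and integrating from the minimizer gives $(\chi')^2\le\omega^2\chi^2$ on both sides of it. This proves the first part of (14).

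If $\|d\|=1/\omega$, then for every $p$,

$$\nabla h(p)^Td\le h(p+d)-h(p)\le H(p+d)\le eH(p).$$

Thus $\|\nabla h(p)\|\le e\omega H(p)$. Finally, $\psi(s-t)\le e^{|t|/\sigma}\psi(s)$ implies $H(x+tu)\le e^{|t|/\sigma}H(x)$. □

The next lemma replaces the cocoercivity inequality on which variance reduction normally rests. It is in the spirit of the distortion estimates of [11].

**Lemma 3.4.** *Let $s>0$ and $\nu=u^T[\nabla h(p+su)-\nabla h(p-su)]$. Then for every $p'$,*

$$\|\nabla h(p')-\nabla h(p)\|\le\sqrt K\Big(2\nu+\frac{4D(p,p')}s\Big). \tag{15}$$

**Proof.** Write $g_\pm=\nabla h(p\pm su)$ and $g_d=\nabla h(p+d)$, where $\|d\|\le s/(4\sqrt K)$. Put $Z_d=\|g_d-g_+\|+\|g_d-g_-\|$. Apply (12) to the two pairs $(p+d,\,p\pm su)$ and add:

$$\frac{3s}{4\sqrt K}Z_d\le d^T(2g_d-g_+-g_-)+s\nu\le\frac s{4\sqrt K}Z_d+s\nu.$$

Hence $Z_d\le2\sqrt K\nu$, and $\|g_d-g_0\|\le(Z_d+Z_0)/2\le2\sqrt K\nu$. Using convexity at $p'$ and at $p+d$, we obtain

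$$h(p)-D(p,p')+\nabla h(p')^Td\le h(p+d)\le h(p)+g_0^Td+2\sqrt K\nu\|d\|.$$

Choose $d$ of length $s/(4\sqrt K)$ in the direction of $\nabla h(p')-g_0$. □

**Lemma 3.5.** *Suppose that $H(x)\le6\ell^2$ and, in variant R, that $H(w)\le6\ell^2$. Let $g=\nabla h_\sigma(x)$.*

*(i) In both variants, $\|v\|\lesssim\ell^3\omega$ for every outcome.*

*(ii) In variant D, $v=\nabla\hat h(x)$ for a $\frac18$-strongly convex function $\hat h\le h_\sigma$, and*

$$h_\sigma(x)-\hat h(x)\lesssim\ell^2/m^2+\zeta,\qquad\|v-g\|\lesssim\ell^2\omega/m+\zeta.$$

*(iii) In variant R, $\|\mathbb Ev-g\|\le\zeta$ and*

$$\mathbb E\|v-\mathbb Ev\|^2\lesssim\ell^3\omega^2\big(D_\sigma(w,x)+\ell^3/m^2\big).$$

**Proof.** For $t\in I_i$ we have $\pi_i\le e\tau\psi(t)\lesssim e^{-|t|/\sigma}/m$. Together with (13), this gives, at every point $y$,

$$\sum_{j\in\mathbb Z}\pi_j\nu_j(y)\le e\tau H(y)/\sigma^2. \tag{16}$$

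By (12),

$$\|\nabla h(y+tu)-\nabla h(y+t_iu)\|\le\sqrt K\nu_i(y)\qquad(t\in I_i). \tag{17}$$

The tails have total mass $e^{-\ell}$, and each has conditional variance $\sigma^2\le1$. Since $\nabla^2h\preceq4\kappa I$, replacing them by their barycenters changes $h_\sigma$ and $\nabla h_\sigma$ by at most $\zeta$.

(i) By (14), both $\|\nabla h(x+tu)\|$ and, in variant R, $\|\nabla h(w+tu)\|$ are $\lesssim\ell^2\omega e^{|t|/\sigma}$. Each of the $2\ell m$ terms of $S$ is therefore $\lesssim\ell^2\omega/m$ in norm, and $\|T(x)\|\lesssim\ell^2\omega$. Let $Y(t)$ be the norm of the bracket in (11). Since $\pi_i/p_i\le4\ell m\pi_i\lesssim\ell e^{-|t|/\sigma}$,

$$(\pi_i/p_i)Y(t)\lesssim\ell^3\omega. \tag{18}$$

This proves (i).

(ii) Obtain $\hat h$ from (7) by replacing each $I_i$ with $i\in\mathcal C$, and each tail, by its barycenter. It is $\frac18$-strongly convex, and $\hat h\le h_\sigma$ by Jensen's inequality. The Jensen gap on $I_i$ is at most $\pi_i\tau\nu_i(x)$. Both estimates now follow from (16) and (17).

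(iii) The estimator is unbiased apart from the tails, which gives the bound on $\mathbb Ev-g$. The definition of $\gamma_i$ implies

$$\gamma_i\le\sum_{|j-i|\le m}\frac{\nu_j(w)}{\tau\max\{1,|j-i|\}}.$$

Also $\pi_i\le e\pi_j$ when $|i-j|\le m$. Hence (16) yields

$$W\lesssim(1+\ln m)H(w)/\sigma^2\lesssim\ell^3/\sigma^2. \tag{19}$$

Let $t\in I_i$, $s\in[\tau,\sigma]$ and $D_t=D(w+tu,x+tu)$. Apply Lemma 3.4 with $p=w+tu$. Taking $k=\lceil s/\tau\rceil$ in the definition of $\gamma_i$ shows that $\nu\le2s\gamma_i$. Using also (17) and $\nu_i(w)\le\tau\gamma_i$, we get

$$Y(t)\le\sqrt K\,(5s\gamma_i+4D_t/s).$$

Choose $s$ as the point of $[\tau,\sigma]$ nearest to $\sqrt{D_t/\gamma_i}$. There are two cases.

*Case 1:* $\sqrt{D_t/\gamma_i}\le\sigma$. Then $Y(t)^2\lesssim K\gamma_i(\tau^2\gamma_i+D_t)$. Since $\pi_i/p_i\le2W/\gamma_i$,

$$(\pi_i/p_i)Y(t)^2\lesssim KW(\tau^2\gamma_i+D_t).$$

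*Case 2:* $\sqrt{D_t/\gamma_i}>\sigma$. Then $Y(t)\le9\omega D_t$, and (18) gives

$$(\pi_i/p_i)Y(t)^2\lesssim\ell^3\omega^2D_t.$$

Now $D_t\ge0$ and $\int D_t\psi(t)\,dt=D_\sigma(w,x)$. Consequently

$$\mathbb E\|v-\mathbb Ev\|^2\le\sum_{i\in\mathcal C}\int_{I_i}\frac{\pi_i}{p_i}Y(t)^2\psi(t)\,dt\lesssim K\tau^2W^2+(KW+\ell^3\omega^2)D_\sigma(w,x).$$

Substituting (19) completes the proof. □

The curvature bound (13) is useful only where $H$ is small. The next proof shows that the iterates stay in such a region.

**Lemma 3.6.** *Suppose that $H(y_0)\le5$. Then Algorithm 1 gives $h_\sigma(y_N)-\min h_\sigma\le\eta/2$. This holds always in variant D, and with probability at least $1-1/(2\ell)$ in variant R.*

**Proof.** Let $\bar x$ minimize $h_\sigma$, and put $\Delta=h_\sigma-h_\sigma(\bar x)$. Define

$$\mathcal E_k=\Delta(y_k)+\tfrac1{16}\|z_k-\bar x\|^2+\begin{cases}0&\text{in variant D},\\ \Delta(w_k)&\text{in variant R}.\end{cases}$$

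Strong convexity gives $\Delta(y)\ge\|y-\bar x\|^2/16$, so $\mathcal E_0\le15$. With $\mathbb E_k$ denoting expectation given the past, we claim that

$$\mathcal E_k\le\ell^2\quad\Longrightarrow\quad\mathbb E_k\mathcal E_{k+1}\le(1-\theta/2)\mathcal E_k+\theta\ell^{-4}. \tag{20}$$

Assume $\mathcal E_k\le\ell^2$ and omit the index $k$. The points $y$, $z$ and, in variant R, $w$ lie within $4\ell$ of $\bar x$. So do $\hat y$ and $x$. Since $\min H\le5$, the values of $H$ at $y$, $\hat y$ and, in variant R, $w$ are at most $2\ell^2$. Moreover,

$$\|x-\hat y\|\le\theta\|z-\hat y\|\le8\theta\ell\le1/\omega.$$

Thus $H(x)\le6\ell^2$ by (14), and Lemma 3.5 applies.

By Lemma 3.5(i), $\|y_{k+1}-x\|\lesssim\theta^2\ell^3\omega\le1/(\ell\omega)$. Hence (13) and (14) bound $\|\nabla^2h_\sigma\|$ on $[x,y_{k+1}]$ by $6e\ell^2\omega^2\le1/(32\theta^2)$. With $g=\nabla h_\sigma(x)$, it follows that

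$$\Delta(y_{k+1})\le\Delta(x)-16\theta^2g^Tv+4\theta^2\|v\|^2.$$

Since $\theta(z-x)=x-\hat y$, we may put

$$d=\theta\big((1-\theta)z+\theta x-\bar x\big)=\theta(x-\bar x)+(1-\theta)(x-\hat y).$$

Then $\|d\|\le4\theta\ell$. Expanding the square and using convexity gives

$$\tfrac1{16}\|z_{k+1}-\bar x\|^2\le\tfrac{1-\theta}{16}\|z-\bar x\|^2+\tfrac\theta{16}\|x-\bar x\|^2-v^Td+4\theta^2\|v\|^2.$$

Adding the two estimates, we obtain

$$\Delta(y_{k+1})+\tfrac1{16}\|z_{k+1}-\bar x\|^2\le\tfrac{1-\theta}{16}\|z-\bar x\|^2+B+8\theta^2\|v-g\|^2, \tag{21}$$

where $B=\Delta(x)+\frac\theta{16}\|x-\bar x\|^2-v^Td$.

*Case 1: variant D.* Let $\delta=h_\sigma(x)-\hat h(x)$. Lemma 3.5(ii) implies

$$v^T(x-y')\ge\Delta(x)-\Delta(y')-\delta+\tfrac1{16}\|x-y'\|^2\qquad\forall y'.$$

Taking $y'=\bar x$ and $y'=y$ gives $B\le(1-\theta)\Delta(y)+\delta$. By (8),

$$\delta+8\theta^2\|v-g\|^2\lesssim\ell^2/m^2+\zeta\lesssim\theta\ell^{-5}.$$

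This proves (20).

*Case 2: variant R.* Use strong convexity for $\bar x$, convexity for $y$, and the identity $g^T(x-w)=\Delta(x)-\Delta(w)+D_\sigma(w,x)$. They give

$$\mathbb E_kB\le(1-\theta)\big[(1-\beta)\Delta(y)+\beta\Delta(w)-\beta D_\sigma(w,x)\big]+4\theta\ell\zeta.$$

By Lemma 3.5(iii) and (8),

$$8\theta^2\mathbb E_k\|v-g\|^2\lesssim\frac{D_\sigma(w,x)}{\ell m}+\theta\,\frac{\ell^7\sqrt K}{m^{5/2}}+\zeta\lesssim\frac{D_\sigma(w,x)}{\ell m}+\theta\ell^{-5}.$$

The Bregman term is absorbed by $-(1-\theta)\beta D_\sigma(w,x)$. Now add $\mathbb E_k\Delta(w_{k+1})=q\Delta(y)+(1-q)\Delta(w)$ to the expectation of (21). By the choice of $q$, both $\Delta(y)$ and $\Delta(w)$ receive the coefficient $1-\theta/2$. This proves (20).

In variant D, induction gives $\mathcal E_k\le15(1-\theta/2)^k+2\ell^{-4}$. Hence $\Delta(y_N)\le3\ell^{-4}\le\eta/2$.

In variant R, let $k^*$ be the first index with $\mathcal E_k>\ell^2$. From (20),

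$$\mathbb E\,\mathcal E_{\min\{N,k^*\}}\le15+N\theta\ell^{-4}\le16,\qquad\mathbb E\big[\mathcal E_N\mathbf 1_{\{k^*>N\}}\big]\le3\ell^{-4}.$$

Markov's inequality bounds the probability of failure by $16\ell^{-2}+6\ell^{-4}/\eta\le1/(2\ell)$. □

It remains to show that averaging does not spoil the accuracy. The following lemma shows that one segment suffices for all $\ell$ subproblems.

**Lemma 3.7.** *Let Assumption 3.1 hold. Suppose that Step 3 of LAM is entered with $\|F(b)\|\le2G$ and $0<r\le3G/c$. Then the test in Step 5 succeeds always in variant D, and with probability at least $1/2$ in variant R.*

**Proof.** By (A1), $\Phi=\nabla f$ for a convex function $f$. We have $\|\Phi(0)\|=1$, $\|\Phi(u)\|\le2$ and $\nabla^2f\preceq3\kappa I$. Also $\Psi_j=\nabla f_j$, where

$$f_j=f+Q_j,\qquad Q_j(x)=\tfrac1{16}\|x\|^2+\sum_{i<j}2^{i-4}\|x-\xi_{i+1}\|^2,\qquad\nabla^2Q_j=2^{j-3}I.$$

The function $h(x)=2^jf_j(2^{-j}x)$ passed to Algorithm 1 is therefore admissible.

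We show inductively that, as long as the conclusions of Lemma 3.6 hold,

$$f_j(\xi_{j+1})-\min f_j\le2^{-j}\eta. \tag{22}$$

Let $\xi_j^*$ minimize $f_j$, and put $\rho_j=2^{-j}/(4\ell)$. Assume (22) for all indices $i<j$. Strong convexity gives $\|\xi_{i+1}-\xi_i^*\|\le\rho_i$. Comparing the values of $f_{i+1}$ at $\xi_{i+1}^*$ and $\xi_i^*$ gives $\|\xi_{i+1}-\xi_{i+1}^*\|\le\rho_i$. Summing a geometric series, we get

$$\|\xi_j^*-\xi_{i+1}\|\le3\rho_i,\qquad\|\xi_j-\xi_{i+1}\|\le3\rho_i\qquad(i<j). \tag{23}$$

Since $\|\xi_0^*\|\le8$, it follows that $\|\xi_j^*\|\le9$ and $\|\nabla Q_j(\xi_j^*)\|\le\frac98+\frac3{32}\le2$. Furthermore,

$$f_j(\xi_j)-\min f_j\le4\cdot2^{-j}. \tag{24}$$

For $j=0$, this follows from $\|\nabla f_0(0)\|=1$ and strong convexity. For $j\ge1$, it follows from (22), because $f_j\ge f_{j-1}$ with equality at $\xi_j$.

Let $y$ be either $\xi_j$ or $\xi_j^*$. By (24), $\|y-\xi_j^*\|\le8\cdot2^{-j}$. Hence $\|y\|\le17$ and $\|\nabla Q_j(y)\|\le3$. Contract the segment $[0,u]$ towards $y$:

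$$y(s)=y+2^{-j}\alpha(su-y),\qquad0\le s\le1.$$

Convexity gives $f(su)\le f(0)+2$ and $f(y)\ge f(0)-17$. Thus $f(y(s))\le f(y)+19\cdot2^{-j}\alpha$. Expanding $Q_j$ and using $\|su-y\|\le18$ gives $Q_j(y(s))\le Q_j(y)+55\cdot2^{-j}\alpha$.

After rescaling, the contracted segment has direction $u$, half-length $\alpha/2=\ell\sigma$ and center $y^\circ=(2^j-\alpha)y+\alpha u/2$. On it, $h\le h(2^jy)+74\alpha$. Outside it we use

$$h(y^\circ+tu)+h(y^\circ-tu)\le2h(y^\circ)+4\kappa t^2,\qquad\int_{|t|>\ell\sigma}t^2\psi(t)\,dt\le\alpha^2e^{-\ell}.$$

Since $2\kappa\alpha e^{-\ell}\le1$, we conclude that

$$H(y^\circ)\le2^j\big(f_j(y)-\min f_j\big)+75\alpha. \tag{25}$$

With $y=\xi_j$, (24) and (25) give $H(y_0)\le5$, so Lemma 3.6 applies. With $y=\xi_j^*$, (25) gives $\min H\le\eta/2$. The conclusion of Lemma 3.6 then yields

$$h(y_N)-\min h\le H(y_N)\le\eta,$$

which is (22). In variant R, all $\ell$ calls succeed with probability at least $1/2$.

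Finally, $\Psi_\ell$ has Lipschitz constant at most $3\kappa+2^{\ell-3}\le2^{\ell-2}$, and $\|\xi_\ell-\xi_\ell^*\|\le\rho_{\ell-1}$. By (23) with $j=\ell$,

$$\|\Psi_0(\xi_\ell)\|\le2^{\ell-2}\rho_{\ell-1}+\sum_{i<\ell}2^{i-3}\cdot3\rho_i=\frac1{8\ell}+\frac3{32}\le\frac14.\qquad\square$$

**Theorem 3.8.** *Let Assumption 3.1 hold, let $0<\epsilon<\|F_0\|$, and put $N_\epsilon=\lceil\log_2(\kappa\|F_0\|/\epsilon)\rceil$. Then LAM returns a point $a\in\Omega$ with $\|F(a)\|\le\epsilon$.*

*(i) Variant D uses $O(\ell^{15}K^{3/4}N_\epsilon)$ evaluations of $F$. They are made in $O(\ell^8\sqrt K\,N_\epsilon)$ batches, and the points of each batch lie on one line.*

*(ii) Variant R terminates almost surely. In expectation it uses $O(\ell^{11}K^{3/5}N_\epsilon)$ inner iterations and $O(\ell^{12}K^{3/5}N_\epsilon)$ evaluations of $F$.*

*The implied constants are absolute, and $\ell=O(\ln(2\kappa))$.*

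**Proof.** Fix $k$. We show that every visit to Step 2 satisfies

$$\|F(b)\|\le2G,\qquad G/L\le\|b-a_k\|\le3G/c. \tag{26}$$

The last inequality follows from the first by (2).

At the first visit, $\|b-a_k\|=G/L$ and $F(b)=(I-A/L)F_k$, where $A$ is an average of Jacobians. Hence $\|F(b)\|\le G$.

Suppose next that Step 5 accepts $\xi=\xi_\ell$. Monotonicity of $\Phi$ gives

$$\|\xi\|/8\le\|\Psi_0(\xi)-\Psi_0(0)\|\le5/4.$$

Therefore $\|\Phi(\xi)\|\le3/2$, and the new point satisfies $\|F(b)\|\le2G$. If it passes the test in Step 2, then $k$ increases and the lower bound in (26) is not needed. Otherwise $\|\Phi(\xi)\|>1/2$, so $\|\xi\|/8>1/4$, and $\|b-a_k\|$ has more than doubled. Thus (26) holds whenever the method proceeds to Step 3, and Lemma 3.7 applies.

By (26), Step 5 accepts at most $1+\log_2(3\kappa)\le\ell$ times before the residual is halved. At most $N_\epsilon$ halvings are needed. At termination, (2) and (5) give

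$$\|F(P_\Omega(a_k))\|\le L\|a_k-a^*\|\le\kappa\|F_k\|\le\epsilon.$$

By Lemma 3.7, an acceptance takes one attempt in variant D and at most two in expectation in variant R. Each attempt calls Algorithm 1 exactly $\ell$ times. The total number of calls is therefore $O(\ell^2N_\epsilon)$, in expectation for variant R.

In variant D, a call has $N=O(\ell^6\sqrt K)$ iterations. Each evaluates $F$ at $2\ell m+2=O(\ell^7K^{1/4})$ collinear points. This proves (i).

In variant R, a call has $N=O(\ell^6\sqrt{Km})=O(\ell^9K^{3/5})$ iterations. Each uses four evaluations, and with probability $q\le1/m$ it uses $O(\ell m)$ more. Since $N\ge m$, the expected cost of a call, including its initialization, is $O(\ell N)$ whatever happened before. This proves (ii). □

**Remark 3.9.** Variant D does not need to know $K$. Start with the estimate $1$, and double it, up to $\kappa$, whenever Step 5 fails. The proof of (26) does not use $K$, and no failure occurs once the estimate is valid. The bounds in Theorem 3.8(i) change only by an absolute factor.

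## 4. Optimality and application

### 4.1. Optimality of the number of iterations

We use the classical lower bound for symmetric linear systems [4,16]. Let $K\ge4$ and $\epsilon\le\|F_0\|/2$, and let the dimension be sufficiently large. Then every deterministic method needs at least an absolute constant times $\sqrt K\ln(\|F_0\|/\epsilon)$ evaluations to reach residual $\epsilon$ on some affine system whose symmetric matrix has spectrum in $[c,Kc]$.

**Corollary 4.1.** *Let $4\le K\le\kappa$, $\epsilon\le\|F_0\|/2$ and $\Omega=\mathbb R^n$. Consider deterministic methods that may, in each iteration, evaluate $F$ anywhere on one line of their choice. Under Assumption 3.1, and with the dimension unrestricted, their optimal worst-case number of iterations is $\sqrt K\ln(\|F_0\|/\epsilon)$, up to a factor polynomial in $\ln(2\kappa)$.*

**Proof.** The upper bound is Theorem 3.8(i). The affine systems above satisfy Assumption 3.1, and two values of an affine mapping determine it on a line. Each iteration can therefore be simulated by two evaluations, and the lower bound follows. □

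This class of methods includes nonlinear CG methods with exact line searches.

### 4.2. Application to signal recovery

Suppose that several sensors observe a signal through matrices $A_j$ of full column rank and return data $o_j$. A standard way to limit the influence of a faulty sensor is to minimize

$$\frac c2\|a\|^2+\frac1p\sum_j\big(\varsigma^2+\|A_ja-o_j\|^2\big)^{p/2},\qquad1<p<2,$$

with small $c,\varsigma>0$. The stationarity equation is

$$F(a)=ca+\sum_j\big(\varsigma^2+\|A_ja-o_j\|^2\big)^{p/2-1}A_j^T(A_ja-o_j)=0.$$

The Hessian of $(\varsigma^2+\|\cdot\|^2)^{p/2}$ has condition number at most $1/(p-1)$. By Remark 3.2(a), we may take

$$L=c+\varsigma^{p-2}\sum_j\|A_j\|^2,\qquad K=\min\Big\{\kappa,\ \frac{\max_j\operatorname{cond}(A_j^TA_j)}{p-1}\Big\}.$$

Thus $\kappa$ grows polynomially as $c$ and $\varsigma$ decrease, while $K$ stays bounded.

Variant D needs only a weighted sum of values $F(a+tu)$ in each iteration. Since $A_j(a+tu)=A_ja+tA_ju$, this sum costs $O(1)$ products with each $A_j$ and $A_j^T$. The method therefore uses $O(\ell^8\sqrt K\,N_\epsilon)$ such products per sensor.

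Our results do not cover the $\ell_1$ reformulation used in [8], whose mapping is neither symmetric nor differentiable in general.

## 5. Conclusion

For symmetric, Lipschitz, strongly monotone systems, a pointwise scalar approximation of the Jacobian is enough for acceleration. Variation in the scale of the Jacobian costs only powers of $\ln(2\kappa)$. Up to these factors, the optimal deterministic count with one line per iteration is $\sqrt K$, as for linear CG. Individual evaluations can be reduced from order $K$ to $K^{3/4}$ deterministically and to $K^{3/5}$ with randomization.

The logarithmic powers and constants are large and have not been optimized, and no numerical advantage is claimed. The main open question is whether $\sqrt K$ individual evaluations suffice, or whether sampling along the line has an unavoidable polynomial cost.

## References

[1] Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. 18 (221) (2018) 1–51.

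[2] Z. Allen-Zhu, How to make the gradients small stochastically: Even faster convex and nonconvex SGD, in: Advances in Neural Information Processing Systems 31, 2018.

[3] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[4] A.W. Chou, On the optimality of Krylov information, J. Complexity 3 (1987) 26–40.

[5] O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014) 37–75.

[6] J.C. Duchi, P.L. Bartlett, M.J. Wainwright, Randomized smoothing for stochastic optimization, SIAM J. Optim. 22 (2012) 674–701.

[7] J.-L. Goffin, On convergence rates of subgradient optimization methods, Math. Program. 13 (1977) 329–347.

[8] A.S. Halilu, A. Majumder, M.Y. Waziri, K. Ahmed, Signal recovery with convex constrained nonlinear monotone equations through conjugate gradient hybrid approach, Math. Comput. Simulation 187 (2021) 520–539.

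[9] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Natl. Bur. Stand. 49 (1952) 409–436.

[10] D. Kovalev, S. Horváth, P. Richtárik, Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop, in: Algorithmic Learning Theory, 2020.

[11] L.V. Kovalev, Quasiconformal geometry of monotone mappings, J. Lond. Math. Soc. 75 (2007) 391–408.

[12] L.V. Kovalev, D. Maldonado, Mappings with convex potentials and the quasiconformal Jacobian problem, Illinois J. Math. 49 (2005) 1039–1060.

[13] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139, 2023.

[14] D. Li, M. Fukushima, A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations, SIAM J. Numer. Anal. 37 (1999) 152–172.

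[15] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie, Convex and non-convex optimization under generalized smoothness, in: Advances in Neural Information Processing Systems 36, 2023.

[16] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[17] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[18] M. Petrović, V. Rakočević, N. Kontrec, S. Panić, D. Ilić, Hybridization of accelerated gradient descent method, Numer. Algorithms 79 (2018) 769–786.

[19] M. Rudomanov, I. Fomin, A.V. Gasnikov, F.S. Stonyakin, Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators, arXiv:2611.20296, 2026.

[20] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 355–369.

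[21] J. Zhang, T. He, S. Sra, A. Jadbabaie, Why gradient clipping accelerates training: A theoretical justification for adaptivity, in: International Conference on Learning Representations, 2020.
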